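# The Exact Minimax Value Reduction of the Double Encoder Model for Combination Treatments

Claude

*Autonomous unpublished manuscript*

**Summary.** The double encoder model of Xu, Fu and Qu writes the effect of a combination of $K$ treatments as the inner product of a covariates encoder and a treatment encoder. Their main theorem asserts a value reduction of order $(K/n)^{1/4}$ for ReLU encoders with bounded spectral norms. We determine the minimax value reduction of this model up to constant factors. Consider $p$ covariates with a bounded density on a cube, a fixed set of combinations, and a covariates encoder with $L\ge3$ layers of unrestricted width. The minimax rate is
$$n^{-3/(2p+6)}(\log n)^{(L-3)p/(p+3)}.$$
Thus every additional layer makes the problem strictly harder. With unit spectral norms and growing depth, the polynomial exponent is preserved if and only if $L=o(\log n)$. With many combinations, the maximization over treatments acts as one more layer, and we obtain the exact rate there too. A histogram rule attains these rates, and it extends to budget constraints and unknown propensity scores. Our rate is faster than $n^{-1/4}$ for $p\le2$. For $p\ge4$, and for large $K$, no procedure can satisfy the bound asserted earlier.

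*Keywords:* Combination therapy; Individualized treatment rule; Minimax rate; Neural network; Spectral norm.

## 1. Introduction

An individualized treatment rule (ITR) assigns a treatment to each subject according to the subject's covariates. When $K$ treatments can be given together, the number $M$ of feasible combinations can reach $2^K$. Xu et al. (2023) proposed the double encoder model (DEM) to share information among combinations. Their Theorem 5 concerns ReLU encoders whose weight matrices have bounded spectral norms. It bounds the value reduction by a quantity of order $(K/n)^{1/4}$, free of the encoder widths, and gives a faster rate under a margin condition. It is not accompanied by a lower bound.

Two lines of existing work bear on this problem. The first bounds the value reduction through the prediction error (Qian and Murphy, 2011) or the complexity of a class of rules (Kitagawa and Tetenov, 2018; Zhou et al., 2023). Jedra et al. (2024) treat low-rank effects with finitely many covariate values. These results do not determine the complexity of a network encoder.

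The second line studies norm-constrained networks. The bounds of Bartlett et al. (2017) and Golowich et al. (2018) involve additional matrix norms, which can grow with the width. Vardi et al. (2022) show that spectral norms alone are insufficient when the input dimension is unrestricted. Magen and Shamir (2023) obtain a width-free but exponential sample complexity. Nearly sharp regression rates are known for one hidden layer (Parhi and Nowak, 2023), and Nakhleh and Nowak (2026) bound the entropy of deep variation spaces.

Closest to our analysis is the theorem of Bourdaud and Meyer (1991) and Oswald (1992) that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0<s<3/2$. This threshold explains our polynomial exponent, and we do not claim it as new. Boundedness fails at $s=3/2$, however, and estimates below the endpoint identify neither the exact rate nor the effect of depth.

In this paper, we work at the endpoint and prove matching upper and lower bounds. There are four contributions.

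First, each additional ReLU layer can increase the roughness of the encoder by exactly one logarithmic factor. With few treatments, the last hidden layer contributes no such factor to the value reduction. This gives the minimax rate up to constants at every fixed depth $L\ge3$.

Second, our bounds are explicit in $L$, and they identify $\log n$ as the depth at which the polynomial exponent changes.

Third, we determine the dependence on the number of combinations within a factor $\log M$ for $L\ge3$, and within a constant when combinations are numerous.

Fourth, the optimal procedure needs no network training. It selects the empirically best combination in each cell of a grid.

Section 2 sets up the problem and Section 3 defines the procedures. Section 4 states the results and compares them with those of Xu et al. (2023). Section 5 discusses their limits. All proofs are in the supplementary material that follows.

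## 2. Notations and Background

We observe $n$ independent copies of $(X,A,Y)$. The covariates $X$ lie in $\mathcal X=[0,1]^p$. The treatment $A$ lies in $\mathcal A\subset\{0,1\}^K$, with $M=|\mathcal A|\ge2$. Larger outcomes $Y$ are preferred. Write $Y(a)$ for the potential outcomes, $\pi(a|x)=\mathbb P(A=a|X=x)$ and $Q(x,a)=\mathbb E(Y|X=x,A=a)$.

**Assumption 1.** $Y=Y(A)$; each $Y(a)$ is independent of $A$ given $X$; and $\pi(a|x)\ge p_{\mathcal A}$ for all $a$ and $x$, where $0<p_{\mathcal A}\le1/M$.

The value of a rule $d$ is then $\mathcal V(d)=\mathbb E\,Q\{X,d(X)\}$. Its value reduction is $\mathcal V(d^*)-\mathcal V(d)$, where $d^*(x)$ maximizes $Q(x,\cdot)$.

Let $\sigma(t)=\max(t,0)$ act coordinatewise. Let $\|\cdot\|$ denote the Euclidean norm of a vector and the spectral norm of a matrix. The class $\mathcal F_L$ consists of the networks
$$\mathcal T_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal T_1,\qquad \mathcal T_l(u)=T_lu+b_l,\qquad\|T_l\|\le1,$$
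with arbitrary finite widths, biases and output dimension $r$. These networks are 1-Lipschitz on $\mathbb R^p$. Inserting an identity layer after a ReLU shows that $\mathcal F_L\subset\mathcal F_{L+1}$ for $L\ge2$.

**Assumption 2.** For constants $c_1,c_2\ge1$, we have $\mathbb E(Y^2|X,A)\le c_1$, and $X$ has a density $f\le c_2$. The DEM holds:
$$Q(x,a)=m(x)+\delta(x,a),\qquad\delta(x,a)=\alpha(x)^T\beta(a),\qquad\alpha\in\mathcal F_L,\qquad\max_a\|\beta(a)\|\le1 .$$

No smoothness is required of $m$. The treatment encoder $\beta$ may be a network or a dictionary with a free vector for each combination.

The unit norms are a normalization. Suppose instead that $\|T_l\|\le B_\alpha$ and $\|\beta(a)-\beta(a')\|\le D$. After absorbing $\alpha^T\beta(a_0)$ into $m$ for some fixed $a_0$ and rescaling, Theorem 1 below holds with the extra factor $\max(1,B_\alpha^LD)$. The network encoder of Xu et al. (2023) is $\beta(a)=Wa+\beta_1(a)$, where $\beta_1$ has $L_\beta$ layers of norm at most $B_\beta$. For it, one can take $D=(\|W\|+B_\beta^{L_\beta})\sqrt K$.

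Let $\mathcal P_L$ be the set of distributions satisfying Assumptions 1 and 2. The minimax value reduction is
$$\mathcal R_n=\inf_{\hat d}\sup_{P\in\mathcal P_L}\mathbb E\{\mathcal V(d^*)-\mathcal V(\hat d)\},$$
where the procedure $\hat d$ may use $\pi$. We also refer to the margin condition of Xu et al. (2023, Assumption 2):
$$\mathbb P\Big\{\max_{a,a'}|\delta(X,a)-\delta(X,a')|\le t\Big\}\le C_0t^\gamma\quad\text{for all }t>0.\tag{1}$$

Throughout, $\log$ has base 2 and $\ln$ is the natural logarithm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,c_1,c_2$, and they may change between occurrences. We put
$$\rho(t,G)=t^{-3/(2p+6)}G^{p/(p+3)},\qquad\Delta_zF(y)=F(y+z)-2F(y)+F(y-z).$$

## 3. Methodology

### 3.1. Histogram Rule for ITRs

Define the effective sample size $\nu=np_{\mathcal A}/\log M$, and suppose that $\nu\ge2$. Set $G=1$ if $L=2$, and
$$G=\min(\log M,\log\nu)\Big(1+\frac{\log\nu}{L}\Big)^{L-3}\quad\text{if }L\ge3.\tag{2}$$
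Let $k=\lceil\log(\nu G^2)/(p+3)\rceil$. Partition $\mathcal X$ into $N=2^{kp}$ cubic cells of side $h=2^{-k}$. Write $[\,\cdot\,]_\tau$ for clipping to $[-\tau,\tau]$, and define
$$\hat{\mathcal V}(d)=\frac1n\sum_{i=1}^n\Big[\frac{Y_i}{\pi(A_i|X_i)}\Big]_\tau\mathbb I\{A_i=d(X_i)\},\qquad\tau=\frac{(\nu/N)^{1/2}}{p_{\mathcal A}}.$$
The rule $\hat d$ maximizes $\hat{\mathcal V}$ over the rules that are constant on each cell. The maximization separates over cells. This is a weighted form of the conditional empirical success rule of Manski (2004).

### 3.2. Budget Constrained Individualized Treatment Rule

Let combination $a$ have cost $\mathbf c^Ta$. For a randomized rule $d(a|x)$, put $\mathcal C(d)=\mathbb E\sum_ad(a|X)\mathbf c^Ta$, and extend $\mathcal V$ and $\hat{\mathcal V}$ linearly. For $B>\min_a\mathbf c^Ta$, let $d_B^*$ maximize $\mathcal V$ subject to $\mathcal C(d)\le B$.

Suppose that the cell probabilities of the population are known. We let $\hat d_B$ maximize $\hat{\mathcal V}$ over cellwise constant randomized rules with $\mathcal C(d)\le B$. This is the linear relaxation of the multi-choice knapsack formulation of Xu et al. (2023), applied to cells.

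### 3.3. Estimation with Unknown Propensity Scores

For each cell $S$ with center $x_S$, and each $a$, regress $Y$ on $\psi(X)=(1,(X-x_S)^T/h)^T$ by least squares among subjects with $X\in S$ and $A=a$. Let $\hat q_{S,a}$ be the intercept clipped to $[-1,1]$, or zero if the design is singular. The rule $\tilde d$ assigns to $S$ a maximizer of $\hat q_{S,a}$.

## 4. Theoretical Guarantees

We first bound the value reduction of these procedures. We then give lower bounds for all procedures and combine the two.

### 4.1. Value Reduction Bound

For $u:[0,1]\to\mathbb R^w$, define the dyadic slopes and their differences by
$$s_{j,i}(u)=2^j\{u(i2^{-j})-u((i-1)2^{-j})\},\qquad D_{j,i}(u)=s_{j,i+1}(u)-s_{j,i}(u).$$
Put $E_0(u)=\|s_{0,1}(u)\|$, and $E_j(u)^2=\sum_{i=1}^{2^j-1}\|D_{j,i}(u)\|^2$ for $j\ge1$. The first lemma describes the action of one ReLU.

**Lemma 1.** *Let $u$ be scalar and $k\ge1$. There are nonnegative vectors $w^{(0)},\dots,w^{(k)}\in\mathbb R^{2^k-1}$ such that*
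$$|D_{k,i}(\sigma\circ u)|\le\sum_{j=0}^kw_i^{(j)},\qquad\|w^{(j)}\|\le9E_j(u),\qquad\|w^{(j)}\|_1\le13\cdot2^{j/2}E_j(u).$$

The Euclidean bound passes through a weight matrix of any width, at the price of a sum over $k+1$ scales. The $\ell_1$ bound shows that only about $\log M$ of these scales matter in the last hidden layer. The proof uses the alternation of slopes at successive zeros, a device from the theory of composition operators (Bourdaud et al., 2006).

Set $\Gamma_k=9$ if $L=2$, and $\Gamma_k=9^L\min(k,\log M)\binom{k+L-3}{L-3}$ if $L\ge3$.

**Lemma 2.** *Let $\delta$ be as in Assumption 2, let $k\ge1$ and let $h=2^{-k}$.*

*(a) If $\|z\|_\infty\le h$, then $\int_{\mathcal X}\max_a|\Delta_z\delta(y,a)|\,dy\le Ch^{3/2}\Gamma_k$.*

*(b) For arbitrary real prices $t_a$, put $V(x)=\max_a\{\delta(x,a)-t_a\}$. Let $\ell(y,x)$ be the maximum of $V(x)-\delta(x,a)+t_a$ over the combinations $a$ that attain $V(y)$. Then, summing over the cells of side $h$,*
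$$h^{-p}\sum_S\int_S\int_S\ell(y,x)\,dx\,dy\le Ch^{3/2}\Gamma_k .$$

Part (b) bounds the loss from treating a subject with the best combination of another subject in the same cell. This loss is governed by second differences, although the rule is only piecewise constant.

**Theorem 1.** *Let $L\ge2$, $\nu\ge2$ and $P\in\mathcal P_L$. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\mathcal V(d^*)-\mathcal V(\hat d)\le C^L\rho(\nu,G)\Big\{1+\frac{\log(1/\epsilon)}N\Big\}.$$
*Consequently, $\mathcal R_n\le C^L\rho(\nu,G)$.*

The bound involves neither the widths, the biases nor the latent dimension. It extends to the other two procedures.

**Corollary 1.** *If in addition $f\ge1/c_2$, the probability bound of Theorem 1 holds for $\sup_B\{\mathcal V(d_B^*)-\mathcal V(\hat d_B)\}$, where $B$ ranges over all budgets above $\min_a\mathbf c^Ta$.*

**Proposition 1.** *Under the conditions of Theorem 1, suppose that $|Y|\le1$ and $m\in\mathcal F_2$. Suppose also that, for each $a$, the density of $X$ given $A=a$ lies in $[1/c_2,c_2]$. Then $\mathbb E\{\mathcal V(d^*)-\mathcal V(\tilde d)\}\le C^L\rho(\nu,G)$.*

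### 4.2. Lower Bound

The logarithmic factors above are attained by actual networks. Call the concentric subcube of side $h/2$ the *core* of a cell, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

**Lemma 3.** *There are $c,h_0>0$, depending only on $p$, with the following property. Let $l\ge2$, $h=2^{-k}\le h_0$, $N=h^{-p}$ and*
$$0<\lambda\le c^lh^{3/2}(1+k/l)^{l-2}.$$
*Then some $\Psi\in\mathcal F_l$ with values in $\mathbb R^N$ satisfies $\|\Psi-\lambda e_i\|\le\lambda/8$ on the core of the $i$th cell for every $i$, and $\|\Psi\|\le9\lambda/8\le1$ on $\mathcal X$.*

The mechanism is as follows. A kink $|t|$ has cosine coefficients of order $j^{-2}$. A norm-preserving change of hidden coordinates turns cosines into sines, which produces a profile like $t\ln(1/|t|)$. The next ReLU cuts this profile at its steepest point and leaves a logarithmically sharper kink. This can be repeated in every layer.

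**Theorem 2.** *The following bounds hold on subfamilies of $\mathcal P_L$ in which $X$ is uniform, $A$ is independent of $X$, $|Y|=1$ and $m=0$.*

*(a) Let $L\ge3$, $n_0=np_{\mathcal A}\ge2$ and $b\in(0,1]$. There is a subfamily, with $r\le2$ and a known treatment encoder, on which every procedure has worst-case expected value reduction at least*
$$c^L\,b\;\rho\Big\{n_0,\Big(1+\frac{\log n_0}L\Big)^{L-3}\Big\}.$$
*If $M\ge3$, its members satisfy (1) for every $\gamma>0$, with $C_0=(2/b)^\gamma$. If $b=(2K)^{-1/2}$, the treatment encoder is a two-layer ReLU network with spectral norms at most one.*

*(b) Let $L\ge2$, $p_{\mathcal A}=1/M$ and $2\le\nu\le M$. There are $c_L>0$ and $M_0$, depending only on $p$ and $L$, such that $\mathcal R_n\ge c_L\,\rho\{\nu,(\log\nu)^{L-2}\}$ whenever $M\ge M_0$.*

### 4.3. Minimax Rate

Theorems 1 and 2 give the main result.

**Theorem 3.**

*(a) For fixed $L\ge3$ and $M$, and all $n,p_{\mathcal A}$ with $\nu\ge2$,*
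$$\mathcal R_n\asymp(np_{\mathcal A})^{-\frac3{2p+6}}\{\log(np_{\mathcal A})\}^{\frac{(L-3)p}{p+3}}.$$
*The lower constant does not depend on $M$, and the upper constant grows at most like $\log M\le K$.*

*(b) For fixed $L\ge2$ and $p_{\mathcal A}=1/M$, uniformly over $M\ge M_0$ and $2M\log M\le n\le M^2\log M$,*
$$\mathcal R_n\asymp\Big(\frac{M\log M}n\Big)^{\frac3{2p+6}}\Big(\log\frac n{M\log M}\Big)^{\frac{(L-2)p}{p+3}}.$$

*(c) Fix $M$ and $p_{\mathcal A}$, and let $L=L_n\ge3$. Then $\mathcal R_n=n^{-3/(2p+6)+o(1)}$ if and only if $L_n=o(\log n)$.*

We now compare these results with Theorem 5 of Xu et al. (2023), for $L\ge3$. That theorem contains an unspecified Lipschitz constant of the loss. As their interpretation of the rate requires, we take it to be free of $n$ and the widths, and at most polynomial in $K$. Their probability bound then integrates to a bound of the same order in expectation. Outcomes and covariates are bounded in all our lower-bound examples.

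*Sample size.* For $p=1$ and $p=2$, the exponent $1/4$ improves to $3/8$ and $3/10$. For $p=L=3$, the rate $n^{-1/4}$ is exact. For $p=3$ with $L\ge4$, and for every $p\ge4$, no width-free bound of order $n^{-1/4}$ can hold.

*Number of treatments.* Take $\mathcal A=\{0,1\}^K$, uniform assignment and $n=2^{K+1}$. With a network treatment encoder, Theorem 2(a) gives a lower bound of order $K^{-1/2}$. The asserted upper bound is exponentially small in $K$. Parameter sharing therefore does not replace $M$ by $\log M$ in the worst case. The discrepancy enters in their Corollary 1, which passes from a risk averaged over treatments to the worst treatment without a factor $1/p_{\mathcal A}$.

*Margin condition.* When $M\ge3$, a single uniformly poor combination makes (1) hold. By Theorem 2(a) with $b=1$, imposing (1) with $C_0\ge2^\gamma$ leaves the rate in Theorem 3(a) unchanged, whatever the value of $\gamma$.

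## 5. Discussion

We have determined the minimax value reduction of the spectrally constrained DEM, including the power of the logarithm contributed by each layer and by the choice among many combinations.

Several limitations remain. Our upper bounds assume a bounded covariate density on a cube and a bounded conditional second moment. These conditions are stronger than the moment conditions stated by Xu et al. (2023), while our lower bounds apply under either set. The hard networks have widths that grow with $n$, so they do not rule out faster rates with width-dependent constants.

Between the regimes of Theorem 3(a) and (b), a gap of at most a factor $\log M$ remains for $L\ge3$. The lower bound in regime (b) uses a dictionary encoder. For the network treatment encoder with $\|W\|$ bounded, our bounds match up to a polynomial in $K$. Finally, a margin condition on the gap between the two best combinations, as in Qian and Murphy (2011), is stronger than (1). We have not determined the exact rate under that condition.

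## Supplementary Material

### A. Proof of Lemma 1

For $1\le i\le2^k$, let $i_j=\lceil i2^{j-k}\rceil$. Put $t_i^{(0)}=s_{0,1}(u)$, and $t_i^{(j)}=s_{j,i_j}(u)-s_{j-1,i_{j-1}}(u)$ for $j\ge1$. Then $s_{k,i}(u)=\sum_{j=0}^kt_i^{(j)}$.

The sequence $t^{(j)}$ is constant on each of $2^j$ consecutive blocks. A dyadic slope is the average of the slopes on its two halves. Hence, for $j\ge1$, the block values are $\pm D_{j,2i-1}(u)/2$ with $1\le i\le2^{j-1}$. For every $j\ge0$, the squares of the block values therefore sum to at most $E_j(u)^2$.

Call $i$ a *crossing* if exactly one of $u((i-1)2^{-k})$ and $u(i2^{-k})$ is positive. For a crossing $i$ with preceding crossing $i^-$, put $z_i^{(j)}=|t_i^{(j)}-t_{i^-}^{(j)}|$. For the first crossing put $z_i^{(j)}=|t_i^{(j)}|$, and for other indices put $z_i^{(j)}=0$. Slopes at successive crossings have opposite signs, so
$$|s_{k,i}(u)|\le\sum_jz_i^{(j)}\quad\text{at every crossing }i.$$
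Only the first crossing in a block can give a nonzero entry of $z^{(j)}$. Each block value appears in at most two such entries. Thus $z^{(j)}$ has at most $2^j$ nonzero entries, and $\|z^{(j)}\|\le2E_j(u)$.

If neither $i$ nor $i+1$ is a crossing, then $|D_{k,i}(\sigma\circ u)|\le|D_{k,i}(u)|$. If $i'\in\{i,i+1\}$ is a crossing, then
$$|D_{k,i}(\sigma\circ u)|\le|s_{k,i}(u)|+|s_{k,i+1}(u)|\le|D_{k,i}(u)|+2|s_{k,i'}(u)|.$$
We may therefore take
$$w_i^{(j)}=2z_i^{(j)}+2z_{i+1}^{(j)}+\mathbb I(j=k)|D_{k,i}(u)|.$$
This vector has norm at most $9E_j(u)$ and at most $2^{j+1}$ nonzero entries. The Cauchy–Schwarz inequality gives the $\ell_1$ bound. ∎

### B. Proof of Lemma 2

Fix $y,z\in\mathbb R^p$ and put $R=2^k\|z\|$. For $t\in[0,1]$, let $u_1(t)=\mathcal T_1(y+2^ktz)$ and $u_{l+1}=\mathcal T_{l+1}\circ\sigma\circ u_l$.

*Inner layers.* Apply Lemma 1 to each coordinate of $u_l$. The quantity $E_j^2$ is additive over coordinates, and $\|T_{l+1}\|\le1$. The triangle inequality for the Frobenius norm gives
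$$E_j(u_{l+1})\le9\sum_{i=0}^jE_i(u_l),\qquad j\ge1.$$
Also $E_0(u_l)\le R$ for all $l$, and $E_j(u_1)=0$ for $j\ge1$. By induction,
$$E_j(u_l)\le9^{l-1}\binom{j+l-2}{l-2}R,\qquad l\ge2,\ j\ge0.\tag{3}$$

*Last layer.* We claim that
$$\sum_{i=1}^{2^k-1}\max_a|\beta(a)^TD_{k,i}(u_L)|\le2^{k/2}\Gamma_kR.\tag{4}$$
For $L=2$, this follows from (3) and Cauchy–Schwarz.

For $L\ge3$, put $u=u_{L-1}$, with coordinates $u^\mu$, and $v_a=T_L^T\beta(a)$. Let $w_{i\mu}^{(j)}$ be given by Lemma 1 for $u^\mu$. The left side of (4) is at most $\sum_{j=0}^kZ_j$, where
$$Z_j=\sum_i\max_a\sum_\mu|v_{a\mu}|w_{i\mu}^{(j)}.$$
Since $\|v_a\|\le1$, Cauchy–Schwarz in $\mu$ and then in $i$ gives $Z_j\le9\cdot2^{k/2}E_j(u)$. The vector $\bar v_\mu=\max_a|v_{a\mu}|$ has norm at most $\sqrt M$, so also
$$Z_j\le13\cdot2^{j/2}\sum_\mu\bar v_\mu E_j(u^\mu)\le13(M2^j)^{1/2}E_j(u).$$
Furthermore,
$$\sum_{j=0}^k\min\{1,(M2^{j-k})^{1/2}\}\le\min(k+1,\log M+5)\le6\min(k,\log M).$$
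These bounds, together with (3) and $13\cdot6\le9^2$, prove (4).

We have $\Delta_z\delta(y+iz,a)=2^{-k}\beta(a)^TD_{k,i}(u_L)$. For $\|z\|_\infty\le h$, inequality (4) thus yields
$$\sum_{i=1}^{2^k-1}\max_a|\Delta_z\delta(y+iz,a)|\le\sqrt p\,h^{1/2}\Gamma_k.\tag{5}$$

*Part (a).* For any measurable $\varphi\ge0$, integration over $y\in[-1,2]^p$ gives
$$\int_{\mathcal X}\varphi\le\frac{3^p}{2^k-1}\sup_y\sum_{i=1}^{2^k-1}\varphi(y+iz),\tag{6}$$
because each translate $[-1,2]^p+iz$ contains $\mathcal X$. Part (a) follows from (5) and (6).

*Part (b).* Suppose that $a$ attains $V(y)$. The function $V-\delta(\cdot,a)+t_a$ is nonnegative and vanishes at $y$. Its value at $y+z$ is therefore at most its second difference at $y$. Hence
$$0\le\ell(y,y+z)\le\Delta_zV(y)+\max_a|\Delta_z\delta(y,a)|.$$
Along the progression $y+iz$, the terms $\Delta_zV$ telescope. Their sum is at most $2\|z\|$, because $V$ is 1-Lipschitz. By (5) and (6),
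$$\int_{\mathcal X}\ell(y,y+z)\,dy\le Ch^{3/2}\Gamma_k.$$
Integrating over $z\in[-h,h]^p$ and dividing by $h^p$ proves (b). ∎

### C. Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** Since $1\le G\le(\log\nu)e^{\log\nu}$, we have $1\le k\le3\log\nu$. The inequality $\binom{k+j}j\le\{e(1+k/j)\}^j$ for $j\ge1$ then gives $\Gamma_k\le C^LG$. By the choice of $k$,
$$h^{3/2}\Gamma_k\le C^L\rho(\nu,G),\qquad(N/\nu)^{1/2}\le C\rho(\nu,G).\tag{7}$$

Draw a point $y_S$ uniformly from each cell $S$, and assign $d^*(y_S)$ to the whole cell. By Lemma 2(b) with zero prices, the average value reduction is at most $Ch^{3/2}\Gamma_k$. Some deterministic cellwise constant rule does at least as well.

For any fixed rule $d$, the variable $\xi=Y\mathbb I\{A=d(X)\}/\pi(A|X)$ has mean $\mathcal V(d)$ and second moment at most $c_1/p_{\mathcal A}$. Clipping changes its mean by at most $c_1/(p_{\mathcal A}\tau)$. The centered clipped variable $\xi'$ satisfies $|\xi'|\le2\tau$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
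$$\mathbb E\exp\{\pm\xi'/(2\tau)\}\le\exp\{c_1/(4p_{\mathcal A}\tau^2)\}.$$
Apply Markov's inequality and a union bound over the $M^N$ cellwise constant rules. With probability at least $1-\epsilon$,
$$\max_d|\hat{\mathcal V}(d)-\mathcal V(d)|\le\frac{3c_1}{2p_{\mathcal A}\tau}+\frac{2\tau}n\ln\frac{2M^N}\epsilon\le C\Big(\frac N\nu\Big)^{1/2}\Big\{1+\frac{\log(1/\epsilon)}N\Big\}.\tag{8}$$
The value reduction of $\hat d$ is at most $Ch^{3/2}\Gamma_k$ plus twice (8). Now use (7). Integrating the tail gives the bound in expectation. ∎

**Proof of Corollary 1.** The set of pairs $(\mathcal C(d),\mathcal V(d))$ is convex. It is compact by weak-* compactness of the randomized rules, so $d_B^*$ exists. The optimal value is concave and nondecreasing in the budget, and it has a supergradient $\zeta\ge0$ at $B$. Consequently $d_B^*$ maximizes $\mathcal V-\zeta\mathcal C$ over all randomized rules. For almost every $y$, it is thus supported on the maximizers of $\delta(y,a)-t_a$, where $t_a=\zeta\mathbf c^Ta$.

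On each cell $S$, define $\bar d(\cdot|x)=\mathbb E\{d_B^*(\cdot|X)\mid X\in S\}$. This rule has the same cost as $d_B^*$. Hence
$$\mathcal V(d_B^*)-\mathcal V(\bar d)\le\sum_S\frac1{\mathbb P(X\in S)}\int_S\int_S\ell(y,x)f(x)f(y)\,dx\,dy\le Ch^{3/2}\Gamma_k,$$
by Lemma 2(b), uniformly in $B$. By convexity, (8) also holds over cellwise constant randomized rules. The rest of the argument is as for Theorem 1. ∎

**Proof of Proposition 1.** Write $\rho=\rho(\nu,G)$. We may assume that $\rho\le1$. With $p_a=\mathbb P(A=a)$, set
$$\Sigma=\frac{\mathbb E\{\psi\psi^T\mathbb I(X\in S,A=a)\}}{p_ah^p},\qquad v=\frac{\mathbb E\{\psi Y\mathbb I(X\in S,A=a)\}}{p_ah^p}.$$
The eigenvalues of $\Sigma$ lie in $[c,C]$, and $\|v\|\le C$. Let $q_{S,a}$ be the first entry of $\Sigma^{-1}v$. Let $\bar q_{S,a}\in[-1,1]$ be the Lebesgue average of $Q(\cdot,a)$ on $S$.

Let $\eta_S$ be the largest error, over all $a$ and all entries, of the sample versions of $\Sigma$ and $v$. Each summand has absolute value and variance at most $CN/p_{\mathcal A}$. Bernstein's inequality and a union bound give
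$$\mathbb E\eta_S\le C\{(N/\nu)^{1/2}+N/\nu\}\le C\rho .$$
Moreover,
$$|\hat q_{S,a}-\bar q_{S,a}|\le C\eta_S+|q_{S,a}-\bar q_{S,a}|.$$
This follows from stability of the matrix inverse when $\eta_S$ is below a small constant, and from clipping otherwise.

The linear functional $Q(\cdot,a)\mapsto q_{S,a}-\bar q_{S,a}$ vanishes on affine functions and has norm at most $Ch^{-p}$ on $L_1(S)$. We use Whitney's inequality in its averaged form (Brudnyi, 1970; DeVore and Popov, 1988). For a cube $S$ of side $h$ and a continuous $F$ on $\mathbb R^p$, it states that
$$\inf_{F_0\text{ affine}}\int_S|F-F_0|\le Ch^{-p}\int_{\|z\|_\infty\le h}\int_S|\Delta_zF(y)|\,dy\,dz.$$
Lemma 2(a), applied to $\delta$ and to $m$, now gives $\sum_Sh^p\max_a|q_{S,a}-\bar q_{S,a}|\le Ch^{3/2}\Gamma_k$.

Under Lebesgue measure, the value reduction of $\tilde d$ exceeds that of the best cellwise constant rule by at most $2\sum_Sh^p\max_a|\hat q_{S,a}-\bar q_{S,a}|$. Lemma 2(b), (7) and $f\le c_2$ complete the proof. ∎

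### D. Proof of Lemma 3

*Step 1: Hilbert-valued networks.* Let $\mathcal N_l$ consist of the maps from $\mathcal X$ to real Hilbert spaces that are uniform limits of $l$-layer networks. These networks have finite hidden widths and linear parts of norm at most one, and their last affine map takes values in the Hilbert space. For a map $F$, write $\kappa_F(x,y)=\langle F(x),F(y)\rangle$. Write $\preceq$ for the positive semidefinite order of kernels on $\mathcal X$. We need two closure properties.

(i) If $F\in\mathcal N_l$ and $\kappa_{F'}\preceq\kappa_F$, then $F'\in\mathcal N_l$. Indeed, $\sum t_iF(x_i)\mapsto\sum t_iF'(x_i)$ is well defined and extends to a linear contraction. This contraction can be absorbed into the last layer.

(ii) If $F\in\mathcal N_l$ takes values in $L_2(\mu)$ for a finite measure $\mu$, then $\sigma\circ F\in\mathcal N_{l+1}$. To see this, note that $F(\mathcal X)$ is compact. For each $\eta>0$, there is thus a finite partition whose averaging projection $\Pi$ satisfies $\sup_x\|\Pi F(x)-F(x)\|\le\eta$. Normalized indicators identify the range of $\Pi$ with a Euclidean space, by an isometry that commutes with $\sigma$. If a network $\tilde F$ is within $\eta$ of $F$, then $\sigma\circ\Pi\tilde F$ is an admissible network with $l+1$ layers, and it is within $2\eta$ of $\sigma\circ F$.

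*Step 2: periodic profiles.* For $J>0$, define
$$\mathcal K_J(x,y)=\int_{\|\omega\|\ge J}\cos\{\omega^T(x-y)\}\|\omega\|^{-p-3}d\omega .$$
Let $\mu_J$ be the product of $\|\omega\|^{-p-3}\mathbb I(J\le\|\omega\|\le2J)\,d\omega$ and the uniform probability on $\theta\in[0,2\pi]$. For a continuous $2\pi$-periodic function $g$, let $F_{g,J}(x)\in L_2(\mu_J)$ be the function $(\omega,\theta)\mapsto g(\omega^Tx+\theta)$. Put $\hat g(j)=(2\pi)^{-1}\int_0^{2\pi}g(s)e^{-\mathrm ijs}ds$.

Apply Parseval's identity in $\theta$, and substitute $j\omega$ for $\omega$ in the $j$th term. The kernel of $F_{g,J}$ is then a nonnegative constant, which vanishes if $\hat g(0)=0$, plus
$$\int\cos\{\omega^T(x-y)\}\,W_g(\|\omega\|/J)\,\|\omega\|^{-p-3}d\omega,\qquad W_g(t)=2\sum_{t/2\le j\le t}j^3|\hat g(j)|^2.\tag{9}$$
The sum of $1/j$ over the integers in $[t/2,t]$ is at most 2. For $t\ge4$, its odd part and its even part are each at least $1/8$.

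*Step 3: the first hidden layer.* The triangle wave $g_0(s)=\operatorname{dist}(s,2\pi\mathbb Z)$ has $|\hat g_0(j)|=2/(\pi j^2)$ for odd $j$. By (9), the kernel of $F_{g_0,1}$ dominates $c\mathcal K_4$.

For $x\in\mathcal X$ and $\|\omega\|\le2$, the argument $\omega^Tx+\theta$ lies in a fixed bounded interval. There $g_0$ is a constant plus a linear combination of finitely many functions $\sigma(s-s_i)$. The map $x\mapsto(\omega^Tx+\theta-s_i)_{\omega,\theta,i}$ is affine, with linear part of norm at most $C$. Positive homogeneity, (ii), and a final affine contraction show that $cF_{g_0,1}\in\mathcal N_2$. Thus $\mathcal N_2$ contains a map whose kernel dominates $\Lambda_0^2\mathcal K_4$, where $\Lambda_0>0$ depends only on $p$. This is a form of the known spectral decay of ReLU features (Bach, 2017).

*Step 4: gaining a logarithm.* For $I\ge1$, let
$$g(s)=\sum_{j\text{ odd},\ 1\le j\le I}\frac{\sin js}{j^2}.$$
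Then $\hat g(0)=0$ and $W_g(t)\le\mathbb I(t\ge1)$. The kernel of $F_{g,J}$ is therefore dominated by $\mathcal K_J$.

If the sum has $q$ terms, then $-g''(s)=\sin^2(qs)/\sin s\ge0$ on $(0,\pi)$. Since $g(0)=g(\pi)=0$, the function $g$ is nonnegative on $[0,\pi]$. Being odd, it is nonpositive on $[-\pi,0]$. For even $j'>I$, it follows that
$$|\widehat{\sigma\circ g}(j')|\ge\frac1{2\pi}\Big|\int_0^\pi g(s)\cos(j's)\,ds\Big|=\frac1\pi\sum_{j\text{ odd},\ 1\le j\le I}\frac1{j(j'^2-j^2)}\ge\frac{\ln I}{2\pi j'^2}.$$
Hence $W_{\sigma\circ g}(t)\ge\{\ln I/(4\pi)\}^2$ for $t\ge4I$.

Suppose that $\mathcal N_l$ contains a map whose kernel dominates $\Lambda^2\mathcal K_J$. By (i), it contains $\Lambda F_{g,J}$. By (ii), $\mathcal N_{l+1}$ contains $\Lambda F_{\sigma\circ g,J}$, whose kernel dominates $\{\Lambda\ln I/(4\pi)\}^2\mathcal K_{4IJ}$. By induction, $\mathcal N_l$ contains a map whose kernel dominates $\Lambda^2\mathcal K_J$, with
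$$\Lambda=\Lambda_0\{\ln I/(4\pi)\}^{l-2},\qquad J=4(4I)^{l-2}.$$

If $k\ge8l$, take $I=2^{k/(4l)}\ge4$, so that $J\le I^{2l}=h^{-1/2}$. If $k<8l$, use Step 3 and the inclusion $\mathcal N_2\subset\mathcal N_l$. In both cases, for $h\le1/16$, we obtain such a map with
$$\Lambda\ge c^l(1+k/l)^{l-2},\qquad J\le h^{-1/2}.\tag{10}$$

*Step 5: localization.* Fix a smooth $\phi:\mathbb R^p\to[0,1]$ that has compact support in $(0,1)^p$ and equals one on $[1/4,3/4]^p$. Let $\phi_1,\dots,\phi_N$ be its rescaled copies in the cells. Obtain $\Phi_i$ from $\phi_i$ by removing the frequencies $\|\omega\|<J$, and put $\Phi=(\Phi_i)_{i\le N}$.

For a unit vector $v$, let $\phi_v=\sum_iv_i\phi_i$. Disjointness of the supports and Plancherel's identity give
$$\int|\hat\phi_v|^2\le Ch^p,\qquad\int\|\omega\|^{2(p+3)}|\hat\phi_v|^2\le Ch^{p-2(p+3)}.$$
By Cauchy–Schwarz, $\int\|\omega\|^{p+3}|\hat\phi_v|^2\le Ch^{-3}$. Fourier inversion and Cauchy–Schwarz now give, for all points $x_i$ and real numbers $t_i$,
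$$\Big|\sum_it_i\,v^T\Phi(x_i)\Big|^2\le Ch^{-3}\sum_{i,j}t_it_j\mathcal K_J(x_i,x_j),\qquad|v^T\Phi(x)-\phi_v(x)|\le C(Jh)^{p/2}.$$
Take suprema over $v$. The first inequality gives $\kappa_\Phi\preceq Ch^{-3}\mathcal K_J$. By (i) and (10), $\lambda\Phi\in\mathcal N_l$ throughout the stated range of $\lambda$. The second gives $\|\Phi(x)-(\phi_i(x))_i\|\le1/16$ when $h_0$ is small.

Choose a finite network $\Psi$ within $\lambda/16$ of $\lambda\Phi$. Then $\|\Psi-\lambda(\phi_i)_i\|\le\lambda/8$ on $\mathcal X$. Finally, a core is at distance $h/4$ from the boundary of its cell, where all $\phi_i$ vanish. Since $\Psi$ is 1-Lipschitz, $3\lambda/4\le h/4$, and so $9\lambda/8\le1$. ∎

### E. Proof of Theorem 2

We use the standard reduction to many testing problems (compare Audibert and Tsybakov, 2007). Let $\theta$ be uniform on $\Theta^N$, where $|\Theta|=q\ge2$. Suppose that some $P_0$ satisfies
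$$n\,\mathrm{KL}(P_\theta\|P_0)\le0.1N\ln q\quad\text{for all }\theta.\tag{11}$$
Then any possibly randomized estimator of $\theta$ makes at least $0.3N$ coordinate errors on average.

To prove this, let $T$ count the correct coordinates. If the data are drawn from $P_0$ independently of $\theta$, then $T$ is binomial and $\mathbb E_0q^T=(2-1/q)^N$. The variational inequality $\mathbb E_PZ\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^Z$ gives
$$(\ln q)\,\mathbb ET\le0.1N\ln q+N\ln(2-1/q)\le0.7N\ln q,$$
as claimed.

In both parts, $Y\in\{-1,1\}$ has conditional mean $\delta(X,A)$. A sign with mean $t$ has divergence at most $t^2$ from a fair sign. Given a rule $\hat d$, we estimate $\theta_i$ from $\hat d(U_i)$, where $U_i$ is drawn independently and uniformly from the $i$th core. Each core has probability $2^{-p}/N$. Suppose that any recommendation that decodes $\theta_i$ wrongly loses at least $\eta$ on that core. Then (11) implies an average value reduction of at least $0.3\cdot2^{-p}\eta$.

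Given $t\ge2$ and $H\ge1$, let $h=2^{-k}$ be the largest dyadic side length not exceeding $\min\{h_0,(tH^2)^{-1/(p+3)}\}$. Then
$$k\ge\frac{\log t}{p+3},\qquad h^{3/2}H\ge c\rho(t,H),\qquad t\rho(t,H)^2\le N\le Ct\rho(t,H)^2.\tag{12}$$

*Part (a).* Take $t=n_0$, $H=\{1+(\log n_0)/L\}^{L-3}$ and $\lambda=c^L\rho(t,H)$. For small $c$, (12) shows that Lemma 3 applies with $l=L-1$, and that $n_0\lambda^2\le0.1N\ln2$.

Since $N$ is a power of two, there is a Hadamard matrix $\mathsf H$ of order $N$. For $\theta\in\{0,1\}^N$, put
$$\alpha_\theta^{(1)}(x)=\frac1{2N}\|\mathsf H\operatorname{diag}(\theta)\Psi(x)\|_1-\frac\lambda4 .$$
The use of a sign matrix followed by absolute values is adapted from Vardi et al. (2022). To see that $\alpha_\theta^{(1)}\in\mathcal F_L$, absorb the contraction
$$\frac1{\sqrt{2N}}\begin{pmatrix}\mathsf H\\-\mathsf H\end{pmatrix}\operatorname{diag}(\theta)$$
into the last layer of $\Psi$, apply $\sigma$, and use output weights $(2N)^{-1/2}$.

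The map $z\mapsto\|\mathsf Hz\|_1/(2N)$ is $1/2$-Lipschitz and equals $1/2$ at each $e_i$. Hence $|\alpha_\theta^{(1)}|\le\lambda$ on $\mathcal X$, and
$$(2\theta_i-1)\alpha_\theta^{(1)}\ge3\lambda/16\quad\text{on the }i\text{th core}.$$

Choose $a_1\in\mathcal A$ and let $\beta^{(1)}(a)=b\,\mathbb I(a=a_1)$. If $M\ge3$, choose $a_2\ne a_1$ and add the coordinates $\alpha^{(2)}\equiv-1/2$ and $\beta^{(2)}(a)=b\,\mathbb I(a=a_2)$. In either case, some combination has effect zero. When $M\ge3$, the range of the effects is at least $b/2$ everywhere, which gives (1) with $C_0=(2/b)^\gamma$.

On the binary cube, $\beta^{(j)}(a)=\sigma\{b(1-\|a-a_j\|_1)\}$. The argument is affine in $a$, with gradient of norm $b\sqrt K$. This proves the assertion for $b=(2K)^{-1/2}$. Similar ReLU spikes appear in the bandit lower bounds of Dong et al. (2021).

Assign $a_1$ with probability $p_{\mathcal A}$, and split the remaining probability equally. Let $P_0$ be obtained by setting $\alpha^{(1)}=0$. Then $n\,\mathrm{KL}(P_\theta\|P_0)\le n_0\lambda^2$, so (11) holds with $q=2$. Decode $\hat\theta_i=\mathbb I\{\hat d(U_i)=a_1\}$. A wrong decoding loses at least $3b\lambda/16$, which proves (a).

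*Part (b).* Take $t=\nu$, $H=(\log\nu)^{L-2}$ and $\lambda=c_L\rho(t,H)$. For small $c_L$, Lemma 3 applies with $l=L$. Since $\nu\le M$, (12) gives $N\le C\{M(\log M)^{2L}\}^{p/(p+3)}$. For $M\ge M_0$, therefore,
$$q:=\lfloor M/N\rfloor\ge M^{1/(p+3)}\ge2 .$$

Label $Nq$ of the combinations as $a_{ij}$, with $i\le N$ and $j\le q$. For $\theta\in\{1,\dots,q\}^N$, put $\alpha=\Psi$ and $\beta_\theta(a_{ij})=\mathbb I(j=\theta_i)e_i$. Put $\beta_\theta=0$ on the other combinations. Assign treatments uniformly, and let $P_0$ have $Q=0$. Then
$$n\,\mathrm{KL}(P_\theta\|P_0)\le\frac nM\sup_{x\in\mathcal X}\|\Psi(x)\|^2\le2\nu\lambda^2\log M\le2c_L^2N\log M,$$
so (11) holds for small $c_L$.

On the $i$th core, $a_{i\theta_i}$ has effect at least $7\lambda/8$, and every other combination has effect at most $\lambda/8$. Decode $\hat\theta_i=j$ if $\hat d(U_i)=a_{ij}$, and $\hat\theta_i=1$ if there is no such $j$. A wrong decoding loses at least $3\lambda/4$, which proves (b). ∎

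### F. Proof of Theorem 3

For (a), combine Theorem 1 with Theorem 2(a) at $b=1$. Since $\nu=n_0/\log M$ and $G\le(\log M)\{1+(\log n_0)/L\}^{L-3}$, the ratio of the two bounds is at most $C^L(\log M)^{(2p+3)/(2p+6)}$.

For (b), the range of $n$ is equivalent to $2\le\nu\le M$. There $G\asymp(\log\nu)^{L-2}$, so Theorems 1 and 2(b) match.

For (c), suppose first that $L_n=o(\log n)$. Then $C^{L_n}G=n^{o(1)}$, so Theorem 1 gives the upper bound. The inclusion $\mathcal F_3\subset\mathcal F_{L_n}$ gives the lower bound.

Otherwise, $L_n\ge\eta\log n_0$ along a subsequence, for some $\eta>0$. Decrease $\eta$ until $c(1+1/\eta)^{p/(p+3)}\ge2$, where $c$ is the constant of Theorem 2(a). Apply that theorem with $b=1$ at depth $L'=\lfloor\eta\log n_0\rfloor\le L_n$. For large $n$ in the subsequence,
$$\mathcal R_n\ge c^32^{L'-3}n_0^{-3/(2p+6)}\ge\frac{c^3}{16}\,n_0^{-3/(2p+6)+\eta}.$$
This exceeds $n^{-3/(2p+6)}$ by a fixed power of $n$. ∎
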